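# Barrier Cross-Entropy and the Quadratic Price of Learning a Cost Profile

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cost-Weighted Cross-Entropy (*CWCE*) trains a model to reproduce the normalized expected costs of all feasible decisions. It has one term per decision, and its statistical error can be exponential in the problem size even when the costs have small rank $d$. We ask what the best proper loss for this target is, and determine its worst-case rate up to a factor $\log\log d$. We first observe that every logarithmically homogeneous barrier with controlled curvature defines a cross-entropy, and that CWCE is the one defined by the logarithmic barrier. With the universal barrier instead, empirical minimization over a realizable class $\mathcal H$ has regret $O(\sqrt{L^*\epsilon}+\epsilon)$ on every menu of decisions simultaneously. Here $L^*$ is the optimal cost on the menu and $\epsilon=d^2\log(|\mathcal H|/\delta)/n$. We then construct costs for which no smooth proper loss can replace $d^2$ by $o(d^2/\log\log d)$. The same construction gives polytopes on which every barrier has a nearly quadratic symmetry parameter.

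## 1 INTRODUCTION

Decision-focused learning judges a predictor by the decisions it leads to. Discrete decisions provide no useful gradient, so training usually relies on a surrogate loss (Elmachtoub & Grigas, 2022; Mandi et al., 2022). CWCE (Anonymous, 2027) is unusual in aiming at the entire normalized *expected-cost profile*. A correct profile ranks every pair of decisions correctly, so it stays useful when only some decisions turn out to be available.

CWCE's regret bound scales with the sum of the expected costs of all decisions. Calibration bounds for other surrogates avoid this sum, but do not shrink with the optimal cost $L^*$ (Liu & Grigas, 2021; Wan & Liu, 2026). Such *small-cost* bounds are a main reason to prefer a cross-entropy. Foster & Krishnamurthy (2021) show that least squares lacks them, while log loss summed over a decision set $\mathcal Z$ has regret $O(\sqrt{L^*\epsilon}+\epsilon)$ with $\epsilon=\widetilde O(|\mathcal Z|/n)$. Recent work on large action spaces obtains small-cost bounds for smoothed regret and combinatorial semi-bandits (arXiv:2612.34157).

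Combinatorial cost profiles often lie in a space of dimension $d\ll|\mathcal Z|$. This raises a question: *does that space carry a cross-entropy whose statistical price depends on $d$ alone, and what is the smallest possible price?* Ellipsoidal approximation suggests that the price should be $d$. We show that it is essentially $d^2$.

We make three contributions. *(i)* We introduce *barrier cross-entropy*, a family of smooth proper losses containing CWCE. Each member is linear in the realized costs and depends only on the normalized predicted profile. *(ii)* We prove small-cost bounds for all menus simultaneously, with $|\mathcal Z|$ replaced by $O(\min\{d^2,d\log|\mathcal Z|\})$. *(iii)* We prove a lower bound of $\Omega(d^2/\log\log d)$ for empirical minimization of any smooth proper loss.

## 2 LEARNING EXPECTED-COST PROFILES

**Decision problem.** Let $\mathcal Z$ be finite, let $f:\mathcal Y\times\mathcal Z\to[0,1]$ be a cost function, and write $f_y=f(y,\cdot)\in\mathbb R^{\mathcal Z}$. Define

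$$V=\operatorname{span}\big(\{f_y:y\in\mathcal Y\}\cup\{\mathbf 1\}\big),\qquad V_+=\{u\in V:u(z)>0\text{ for all }z\}.$$

We call $d=\dim V$ the *rank*. The profile of an outcome distribution $Q$ is $\mathcal E_Q=\mathbb E_Qf_y$.

Data $(x,y)$ are drawn from $q$, and we assume that the conditional profile $\mathcal E_q(\cdot\,;x)$ lies in $V_+$. A *model* is a measurable map $u:\mathcal X\to V_+$. It may be the profile of a conditional generative model or a direct prediction.

**Menus and regret.** For a probability vector $\zeta$ on $\mathcal Z$, put $u(\zeta)=\sum_z\zeta(z)u(z)$. A *menu* $\mathcal S$ is a finite nonempty set of such possibly randomized decisions. The usual decision problem is $\mathcal S=\mathcal Z$. A model selects any $\zeta_u(x)\in\arg\min_{\zeta\in\mathcal S}u(\zeta;x)$, and

$$L^*_{\mathcal S}=\mathbb E_x\min_{\zeta\in\mathcal S}\mathcal E_q(\zeta;x),\qquad \mathrm{Regret}_{\mathcal S}(u)=\mathbb E_x\,\mathcal E_q(\zeta_u(x);x)-L^*_{\mathcal S}.$$

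**Proper losses.** A loss $\ell(u,y)$ on $V_+\times\mathcal Y$ is *smooth* if it is continuously differentiable in $u$. It is *proper* if $\mathcal E_Q$ minimizes $\mathbb E_Q\ell(\cdot,y)$ whenever $\mathcal E_Q\in V_+$. Properness ensures that a model with the correct profile minimizes the risk even when its outcome distribution is wrong. The loss may depend on $f$, but it is fixed before the menu. CWCE is the smooth proper loss

$$\ell_{\mathrm{CW}}(u,y)=-\sum_zf(y,z)\log\frac{u(z)}{\sum_{z'}u(z')}.$$

## 3 BARRIER CROSS-ENTROPY

**Barriers.** Write $\|v\|_u=\max_z|v(z)|/u(z)$. A *barrier with parameter $\bar\nu$* is a $C^2$ function $F$ on $V_+$ such that $F(cu)=F(u)-\nu\log c$ for some $\nu>0$ and all $c>0$, and

$$\|v\|_u^2\le\nabla^2F(u)[v,v]\le\bar\nu\,\|v\|_u^2\qquad(u\in V_+,\ v\in V).\tag{1}$$

Condition (1) is the $\bar\nu$-symmetry of Laddha et al. (2020).

**From a barrier to a loss.** Adding a constant $t$ to all costs preserves their order. We integrate over these shifts, and define the linear functionals

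$$\mathrm{Log}_F(u)=\int_0^\infty\big[\nabla F(u+t\mathbf 1)-\nabla F((1+t)\mathbf 1)\big]\,dt,\qquad \tau=-\nabla F(\mathbf 1).$$

The *barrier cross-entropy* is

$$\ell_F(u,y)=-\Big\langle\mathrm{Log}_F\Big(\frac u{\tau(u)}\Big),\,f_y\Big\rangle.\tag{2}$$

Appendix A.2 shows that it is well defined and smooth. For $F=-\sum_z\log u(z)$, the map $\mathrm{Log}_F$ is the coordinatewise logarithm and $\tau(u)=\sum_zu(z)$. In that case (2) is exactly CWCE.

The integral imitates the classical representation of the matrix logarithm, which corresponds to $F=-\log\det$. Entropies on hyperbolicity cones appear in Bauschke et al. (2001), and Harremoës (2017) studies Bregman divergences with exact data-processing inequalities on convex bodies. Our construction applies to every profile cone and satisfies an approximate such inequality.

**Choice of barrier.** Let $C\subset V^*$ be the cone generated by the evaluations $v\mapsto v(z)$. The following barriers are known, and Appendix A.1 verifies the constants.

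**Proposition 3.1 (Three Barriers).** *Each function below is a barrier with the stated parameter.*

| Barrier | $F(u)$ | $\bar\nu$ |
|---|---|---|
| Logarithmic | $-\sum_z\log u(z)$ | $\lvert\mathcal Z\rvert$ |
| Universal (Nesterov & Nemirovskii, 1994; Güler, 1996) | $\log\int_Ce^{-\langle a,u\rangle}da$ | $d(d+1)$ |
| Lewis-weight (Lee & Sidford, 2019) | see Appendix A.1 | $e\,d\,(3+2\log\lvert\mathcal Z\rvert)$ |

When $d=|\mathcal Z|$, the universal and logarithmic barriers differ by a constant. The universal cross-entropy therefore reduces to CWCE when there is no low-rank structure.

## 4 THEORETICAL ANALYSIS

We first show that $\bar\nu$ bounds the statistical price of $\ell_F$. We then show that the universal barrier is nearly optimal among all smooth proper losses.

### 4.1 BARRIER CROSS-ENTROPY CONTROLS REGRET ON EVERY MENU

Since (2) is linear in $f_y$, the excess risk of predicting $u$ depends only on $u$ and the true profile $w$. Denote it by $D_F(w,u)$. Also define

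$$\rho(w,u)=\inf_{c>0}\max_\zeta\Big(\sqrt{w(\zeta)}-\sqrt{c\,u(\zeta)}\Big)^2.$$

**Theorem 4.1 (Excess Risk Lies Between Profile Error and Distributional Error).** *For all $w,u\in V_+$ and all distributions $Q,P$ with positive profiles,*

$$D_F(w,u)\ge\rho(w,u),\qquad D_F(\mathcal E_Q,\mathcal E_P)\le2\bar\nu\,D_{\mathrm{KL}}(Q\,\|\,P).$$

*In particular, $\ell_F$ is proper. A model with population excess risk at most $\epsilon$ satisfies, for every menu,*

$$\mathrm{Regret}_{\mathcal S}(u)\le4\sqrt{L^*_{\mathcal S}\,\epsilon}+4\epsilon.\tag{3}$$

Already for CWCE, (3) replaces the total cost in Theorem 4.2 of Anonymous (2027) by the optimal cost, at the expense of an additive term. However, any calibration bound can be improved by rescaling the loss. The comparison with KL divergence fixes the scale, and it leads to a sample bound.

**Theorem 4.2 (Small-Cost Regret from Samples).** *Let $\mathcal H$ be a finite class containing a model whose profile is proportional to $\mathcal E_q(\cdot\,;x)$ for every $x$. Let $\widehat u\in\mathcal H$ minimize the empirical risk of $\ell_F$ on $n$ independent samples. With probability at least $1-\delta$, the model $\widehat u$ satisfies (3) for all menus simultaneously, with*

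$$\epsilon=\frac{10\,\bar\nu\log(|\mathcal H|/\delta)}n.$$

For the universal barrier, this bound involves neither $|\mathcal Z|$ nor a lower bound on the costs. One might expect the integral in (2) to cost a factor equal to the number of cost scales. It does not, because decisions at different scales give almost orthogonal functions of the outcome. The proofs are in Appendix B.1.

### 4.2 NO SMOOTH PROPER LOSS IS SUBSTANTIALLY BETTER

**Theorem 4.3 (A Nearly Quadratic Lower Bound).** *There is an absolute constant $c>0$ such that, for every sufficiently large $d$, some cost function of rank at most $d$ on finite sets $\mathcal Y,\mathcal Z$ has the following property.*

*For every smooth proper loss there is a two-element menu $\mathcal S$ such that, for all large $n$, there are a distribution $q$ on two contexts and a class of two models, one of them correct, for which*

$$\Pr\left[\text{some empirical minimizer }\widehat u\text{ has }\mathrm{Regret}_{\mathcal S}(\widehat u)\ge c\sqrt{\frac{L^*_{\mathcal S}\,d^2}{n\log\log d}}\ \right]\ge\frac17.$$

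*Moreover, $L^*_{\mathcal S}$ stays bounded away from zero as $n\to\infty$.*

The last sentence means that no additive $O(1/n)$ term can absorb the lower bound. Hence the best worst-case coefficient that can replace $\bar\nu$ in Theorem 4.2 lies between $\Omega(d^2/\log\log d)$ and $O(d^2)$.

The obstruction is global. At any one profile, a Kiefer–Wolfowitz (1960) design supplies a quadratic form with the required properties at price $d$. But the curvature of a proper loss must be the Hessian of a single function. We build a polytope whose boundary regions force high curvature. Each region can be reached from the interior by a sequence of small coordinate randomizations, so the curvature must already be present further inside. Repeating this argument over $O(\log\log d)$ scales forces too much curvature at the center. Appendix B.2 gives the proof.

**Corollary 4.4 (Barriers Have Nearly Quadratic Symmetry Parameter).** *For every sufficiently large $d$ there is a polytope of dimension at most $d$ on which every $C^2$ convex function with a $\bar\nu$-symmetric Hessian has $\bar\nu\ge c\,d^2/\log\log d$.*

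Here $\bar\nu$-symmetry means (1), with $\|v\|_u$ the largest relative change in the slack of a constraint. Laddha et al. (2020) obtain symmetry parameters that are linear in the dimension, up to logarithmic factors in the number of facets. The corollary shows that for Hessians this dependence on the facets cannot be removed.

## 5 AN EXAMPLE: SUBSET SELECTION

The exponential dependence for CWCE is not an artifact of the analysis. Let $\mathcal Z$ consist of the $k$-subsets of $m$ items, where $m$ is even and $1\le k\le m/2$. Let $\mathcal Y=\{0,1\}^m$ and $f(y,z)=k^{-1}\sum_{i\in z}y_i$, so that $d=m$.

**Proposition 5.1 (CWCE Pays for the Number of Decisions).** *For these costs and the loss $\ell_{\mathrm{CW}}$, the conclusion of Theorem 4.3 holds with regret at least $\frac1{17k}\sqrt{\binom mkL^*_{\mathcal S}/n}$.*

On the same instances, the universal cross-entropy has regret $O(m\sqrt{L^*_{\mathcal S}/n})$ at any fixed confidence level. A log loss on individual items would also avoid the exponential factor here, because each item cost is nonnegative. Theorem 4.2 needs no such decomposition. For example, it covers portfolio costs with signed returns, once they are shifted and scaled into $[0,1]$.

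## 6 CONCLUSION

CWCE is the cross-entropy of the logarithmic barrier. Replacing that barrier by the universal one gives small-cost guarantees on every menu at price $O(d^2)$. No smooth proper loss improves this price by more than a factor $O(\log\log d)$ in the worst case. We leave that gap open.

The results are statistical. They assume exact profiles, and we do not analyze the running time of training. They give no improvement when $d$ is comparable to $|\mathcal Z|$, as can happen for coverage objectives. The lower bound concerns minimization of smooth proper losses. For a menu known in advance, direct minimization of the nondifferentiable decision cost has no dimension factor (see Foster & Krishnamurthy, 2021).

## APPENDIX

Appendix A establishes the basic properties of the loss. Appendix B proves the upper and lower bounds, and Appendix C treats the example.

## A PROOFS RELATED TO SECTION 3

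### A.1 PROOF OF PROPOSITION 3.1

The logarithmic case is immediate.

**Universal barrier.** The cone $C$ is pointed and full-dimensional, and $F(cu)=F(u)-d\log c$. The Hessian of $F$ is the covariance of the density proportional to $e^{-\langle a,u\rangle}$ on $C$. Under this density $a=ra'$, where $r\sim\mathrm{Gamma}(d,1)$ and, independently, $a'$ is uniform on the $(d-1)$-dimensional body $\{a\in C:\langle a,u\rangle=1\}$.

The maximum of $|\langle a',v\rangle|$ on this body is $\|v\|_u$. If $\langle a',v\rangle$ has mean $\mu$ and variance $\sigma^2$, then

$$\nabla^2F(u)[v,v]=d\mu^2+d(d+1)\sigma^2\le d(d+1)\|v\|_u^2.$$

A centered convex body in $\mathbb R^k$ with identity covariance lies in the ball of radius $\sqrt{k(k+2)}$ (Kannan et al., 1995, Theorem 4.1). Taking $k=d-1$ and applying Cauchy–Schwarz gives

$$\|v\|_u^2\le\big(|\mu|+\sqrt{d^2-1}\,\sigma\big)^2\le\Big(\frac1d+\frac{d-1}d\Big)\big(d\mu^2+d(d+1)\sigma^2\big).$$

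**Lewis-weight barrier.** If $|\mathcal Z|=1$, use the logarithmic barrier. Otherwise put $r=2+2\log|\mathcal Z|$. Let $A_u$ have columns $v/u$, for $v$ in a fixed basis of $V$. Its Lewis weights $\omega$ are the positive weights that equal the leverage scores of $\operatorname{diag}(\omega)^{1/2-1/r}A_u$. They satisfy $\omega_z\le1$ and $\sum_z\omega_z=d$. Define

$$\psi(u)=\tfrac12\log\det\big(A_u^\top\operatorname{diag}(\omega)^{1-2/r}A_u\big),$$

so that $\psi(cu)=\psi(u)-d\log c$. Lee & Sidford (2019, Lemma 31; restated in Laddha et al., 2020, Lemma 4.1) show that this smooth function satisfies, with $s=v/u$,

$$\sum_z\omega_zs_z^2\le\nabla^2\psi(u)[v,v]\le(1+r)\sum_z\omega_zs_z^2.$$

The leverage-score identity and Hölder's inequality give

$$\|s\|_\infty^2\le\sum_z\omega_z^{1-2/r}s_z^2\le\Big(\sum_z\omega_zs_z^2\Big)^{1-2/r}\big(|\mathcal Z|\,\|s\|_\infty^2\big)^{2/r}.$$

Thus $\|s\|_\infty^2\le e\sum_z\omega_zs_z^2$, and $F=e\psi$ has the stated parameter. ∎

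### A.2 THE EXCESS RISK

By (1), the integral

$$H_F(u)=\int_0^\infty\nabla^2F(u+t\mathbf 1)\,dt$$

converges locally uniformly. Hence $\mathrm{Log}_F$ is well defined and $C^1$, with derivative $H_F$. For $u\in V_+$, the convex function $s\mapsto F(\mathbf 1+su)$ tends to $-\infty$. Its derivative at zero is therefore negative, so $\tau(u)>0$.

Homogeneity gives $\nabla F(cu)=\nabla F(u)/c$ and $\nabla^2F(u)u=-\nabla F(u)$. Consequently

$$\nabla^2F(u+t\mathbf 1)\,u=\frac d{dt}\big[-t\nabla F(u+t\mathbf 1)\big].$$

Integration yields $H_F(u)u=\tau$, and hence $\mathrm{Log}_F(cu)=\mathrm{Log}_F(u)+\tau\log c$.

Put $u_s=u+s(w-u)$ and

$$B(w,u)=\int_0^1(1-s)\,H_F(u_s)[w-u,w-u]\,ds.$$

Since $w=u_s+(1-s)(w-u)$, we have $\langle\mathrm{Log}_Fw-\mathrm{Log}_Fu,w\rangle=\tau(w-u)+B(w,u)$. Writing $\mathrm{kl}(a,b)=a\log(a/b)-a+b\ge0$, we obtain

$$D_F(w,u)=B(w,u)-\mathrm{kl}(\tau(w),\tau(u)).$$

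The left side is unchanged when $u$ is rescaled. Therefore

$$D_F(w,u)=\min_{c>0}B(w,cu).\tag{A.1}$$

## B PROOFS RELATED TO SECTION 4

### B.1 PROOFS RELATED TO SECTION 4.1

**Proof of Theorem 4.1.**

*Step 1: The loss is curved in every decision's cost.* By (1), for every $\zeta$,

$$H_F(u)[v,v]\ge\int_0^\infty\frac{v(\zeta)^2}{(u(\zeta)+t)^2}\,dt=\frac{v(\zeta)^2}{u(\zeta)}.$$

Substituting into the definition of $B$ gives

$$B(w,u)\ge\mathrm{kl}(w(\zeta),u(\zeta))\ge\big(\sqrt{w(\zeta)}-\sqrt{u(\zeta)}\big)^2.\tag{B.1}$$

Together with (A.1), this proves $D_F\ge\rho$.

*Step 2: Different cost scales are almost orthogonal.* Suppose that $u=\mathcal E_P\in V_+$ and $v=\mathbb E_P[\xi f_y]$, where $\xi\in L^2(P)$. We claim that

$$H_F(u)[v,v]\le2\bar\nu\,\mathbb E_P\xi^2.\tag{B.2}$$

Let $h(t)=\|v\|_{u+t\mathbf 1}$, and let $z_t$ be the first decision attaining this maximum. Put $g_t(y)=f(y,z_t)/(u(z_t)+t)$, so that $h(t)\le\mathbb E_P[|\xi|g_t]$. Let $a=\min\{u(z_s),u(z_t)\}$. Because costs lie in $[0,1]$,

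$$\mathbb E_P[g_sg_t]\le\frac a{(a+s)(a+t)}\le\frac1{(\sqrt s+\sqrt t)^2}.$$

We now apply Schur's test. We have

$$2h(s)h(t)\le h(s)^2\sqrt{s/t}+h(t)^2\sqrt{t/s},\qquad\int_0^\infty\frac{\sqrt{s/t}}{(\sqrt s+\sqrt t)^2}\,dt=2.$$

With $I=\int_0^\infty h^2<\infty$, it follows that $\mathbb E_P\big(\int h(t)g_t\,dt\big)^2\le2I$. Hence

$$I\le\mathbb E_P\Big[|\xi|\int h(t)g_t\,dt\Big]\le\sqrt{2I\,\mathbb E_P\xi^2}.$$

Thus $I\le2\mathbb E_P\xi^2$, and (1) gives (B.2).

*Step 3: Comparison with KL divergence.* For $0<s<1$, let $P_s=P+s(Q-P)$ and $\xi_s=d(Q-P)/dP_s$. Taylor's formula for $a\log a$ gives $D_{\mathrm{KL}}(Q\|P)=\int_0^1(1-s)\,\mathbb E_{P_s}\xi_s^2\,ds$. Applying (B.2) to each $P_s$ yields

$$D_F(\mathcal E_Q,\mathcal E_P)\le B(\mathcal E_Q,\mathcal E_P)\le2\bar\nu\,D_{\mathrm{KL}}(Q\|P).\tag{B.3}$$

*Step 4: Profile error controls regret.* Suppose $u(\zeta)\le u(\zeta')$, and write $\rho=\rho(w,u)$. The triangle inequality gives $\sqrt{w(\zeta)}\le\sqrt{w(\zeta')}+2\sqrt\rho$, so

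$$w(\zeta)-w(\zeta')\le4\sqrt{w(\zeta')\rho}+4\rho.$$

Take $\zeta$ to be the selected decision and $\zeta'$ the optimal one. Averaging over $x$ with Cauchy–Schwarz shows that (3) holds for all menus whenever $\mathbb E_x\rho\le\epsilon$. ∎

**Proof of Theorem 4.2.** We establish an exponential-moment inequality of the kind studied by van Erven et al. (2015). Fix a context, with outcome law $Q$, true profile $w$ and prediction $u$. Put

$$X=\ell_F(u,y)-\ell_F(w,y),\qquad \Lambda=\mathbb E_Qe^{-X/(4\bar\nu)}.$$

The variable $X$ is bounded. Let $dR=\Lambda^{-1}e^{-X/(4\bar\nu)}dQ$ and $r=\mathcal E_R\in V_+$. Then

$$4\bar\nu\log\Lambda=D_F(r,w)-D_F(r,u)-4\bar\nu\,D_{\mathrm{KL}}(R\|Q).$$

By (A.1) and (B.3), the right side is at most $-B(r,w)-B(r,cu)$ for some $c>0$. By (B.1) and $a^2+b^2\ge(a-b)^2/2$, this is at most $-\rho(w,u)/2$. Since $\rho\le1\le\bar\nu$,

$$\Lambda\le e^{-\rho/(8\bar\nu)}\le1-\rho/(10\bar\nu).$$

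Average over $x$ and apply Markov's inequality. A fixed model has empirical risk no larger than the correct model with probability at most $\exp(-n\,\mathbb E_x\rho/(10\bar\nu))$. A union bound over the models with $\mathbb E_x\rho>\epsilon$, followed by Step 4, completes the proof. ∎

### B.2 PROOFS RELATED TO SECTION 4.2

We reduce the lower bound to a ratio of curvatures (Lemmas B.1 and B.2). We then construct a polytope that forces this ratio to be large (Lemma B.3), and turn the polytope into a cost function.

**The curvature of a proper loss.** Let $\mathcal Y$ be finite. Let $\mathcal U$ be the set of profiles of full-support distributions, and assume $\mathcal U\subset V_+$. This set is the relative interior of $\operatorname{conv}\{f_y\}$; let $V_0$ be its direction space. The next lemma is a form of the characterization of Savage (1971) and Osband (1985).

**Lemma B.1.** *For every smooth proper $\ell$ there is a convex $\Phi\in C^2(\mathcal U)$ whose Hessian $H$ satisfies*

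$$\nabla_u\ell(u,y)[v]=-H(u)[f_y-u,v]\qquad(u\in\mathcal U,\ v\in V_0).\tag{B.4}$$

*Proof.* Fix a full-support $Q$ with profile $u$. Suppose $\mu\in\mathbb R^{\mathcal Y}$ satisfies $\sum_y\mu(y)(f_y-u)=0$. For small $s$, the normalization of $Q+s\mu$ is a distribution with profile $u$. Properness then gives $\sum_y\mu(y)\nabla_u\ell(u,y)=0$ on $V_0$. Hence (B.4) holds for some bilinear form $H(u)$. This form is continuous in $u$, because the differences $f_y-f_{y'}$ span $V_0$.

Choose an affine map $u\mapsto\mu_u\in\mathbb R^{\mathcal Y}$ with $\sum_y\mu_u(y)=1$ and $\sum_y\mu_u(y)f_y=u$. Denote its linear part by $\dot\mu$, and set $\Phi(u)=-\sum_y\mu_u(y)\ell(u,y)$. By (B.4), $\nabla\Phi(u)[v]=-\sum_y\dot\mu_v(y)\ell(u,y)$. Differentiating again gives $\nabla^2\Phi=H$. Finally, (B.4) implies

$$\mathbb E_Q\big[\ell(u+sv,y)-\ell(u,y)\big]=\int_0^sr\,H(u+rv)[v,v]\,dr.\tag{B.5}$$

Properness makes this nonnegative, so $H\succeq0$. ∎

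We define two extreme curvatures.

- Let $\beta$ be the supremum of $H(\mathcal E_Q)[v,v]$ over full-support $Q$ and $v=\mathbb E_Q[\xi f_y]$, where $\mathbb E_Q\xi=0$ and $\mathbb E_Q\xi^2\le1$.
- Let $\gamma$ be the infimum of $H(u)[v,v]$ over $u\in\mathcal U$, $v\in V_0$ and $\zeta,\zeta'$ with $u(\zeta)=u(\zeta')$ and $v(\zeta)-v(\zeta')=\sqrt{u(\zeta)}$.

**Lemma B.2.** *Suppose $\gamma<\infty$, $\kappa>0$ and $\beta\ge2\kappa\gamma$. Then the conclusion of Theorem 4.3 holds for $\ell$ with regret at least $\frac16\sqrt{\kappa L^*_{\mathcal S}/n}$.*

*Proof.* As in the least-squares counterexample of Foster & Krishnamurthy (2021), noise at one context hides an error at another.

Suppose first that $\beta>0$. Choose $(Q_1,\xi,v_1)$ and $(u_2,v_2,\zeta,\zeta')$ in the two definitions, with values $\beta_1>0$ and $\gamma_2$ satisfying $\beta_1\ge\kappa\gamma_2$. Put

$$u_1=\mathcal E_{Q_1},\qquad t=u_2(\zeta),\qquad s=\tfrac12\sqrt{\kappa/n},\qquad\mathcal S=\{\zeta,\zeta'\}.$$

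For large $n$, all profiles in the following table belong to $\mathcal U$.

| Context | Probability | True profile | Rival profile |
|---|---|---|---|
| 1 | $t/2$ | $u_1$ | $u_1+\sqrt{2/(tn)}\,v_1$ |
| 2 | $1-t/2$ | $u_2+sv_2$ | $u_2-sv_2$ |

Use the outcome law $Q_1$ at context 1, and any law with the stated true profile at context 2. Let $X$ be the rival's loss minus the true model's loss on one sample. Uniformly, $X=O(n^{-1/2})$. By (B.5),

$$n\,\mathbb EX\to\tfrac12\beta_1+\tfrac12(1-t/2)\kappa\gamma_2\le\beta_1.$$

By (B.4) at context 1 and Cauchy–Schwarz against $\xi$,

$$\liminf_n\,n\operatorname{Var}X\ge\mathbb E_{Q_1}\big(H(u_1)[f_y-u_1,v_1]\big)^2\ge\beta_1^2.$$

The Lindeberg central limit theorem shows that the rival wins with probability at least $\Pr[\mathcal N(0,1)<-1]-o(1)$. This exceeds $1/7$ for large $n$.

The rival selects $\zeta$ at context 2, so its regret is at least $\frac12s\sqrt t=\frac14\sqrt{\kappa t/n}$. For large $n$ we have $t/4\le L^*_{\mathcal S}\le2t$, which gives the claim.

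If $\beta=0$, then $H=0$ and $\ell$ is constant in $u$ on $\mathcal U$. The same construction, with arbitrary admissible choices, always makes the rival an empirical minimizer. ∎

**Construction.** Fix a large integer $M$. Put $t_0=A_0=1$ and, for $j\ge1$,

$$K_j=2^{\lceil(5/4)^j\rceil+j+4},\qquad t_j=K_jt_{j-1},\qquad A_j=2^{-j-4}K_jA_{j-1},\qquad R_j=8(12K_j)^2t_j.$$

Then $\log_2A_{j-1}\ge4(5/4)^j-5$. Let $J$ be the least index with $A_J\ge M$, so that $J=O(\log\log M)$. Set

$$m=\lfloor M/J\rfloor,\qquad m_j=2m+\lceil2^{-j}M\rceil.$$

Points have the form $p=(a,b^1,\dots,b^J)$, with $a\in\mathbb R^m$ and $b^j\in\mathbb R^{2m_j}$. The total dimension is at most $9M$. We use the norm $\|p\|=\|a\|_\infty+\sum_j\|b^j\|_1$.

*Codewords.* For each $c\in\{-K_j,\dots,K_j\}^m$ we choose $\chi^j_c\in(0,1]^{2m_j}$ such that

$$\|\chi^j_c\|_2^2=m_j,\qquad\langle\chi^j_c,\chi^j_{c'}\rangle\le m_j\,(1-2t_j/R_j)\quad(c\ne c').\tag{B.6}$$

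To do so, take words of length $m_j$ over an alphabet of size $k=12K_j$. At most $2^{m_j}k^{m_j/2}$ words lie within Hamming distance $m_j/2$ of a given word. The greedy Gilbert–Varshamov construction therefore gives at least $(k/4)^{m_j/2}\ge(2K_j+1)^m$ words at pairwise distance at least $m_j/2$.

Replace each symbol $s\in\{0,\dots,k-1\}$ by the planar unit vector at angle $\pi(s+\frac12)/(2k)$. Distinct symbols have inner product at most $1-1/(2k^2)$. Since $2t_j/R_j=1/(4k^2)$, this proves (B.6).

*Constraints.* A *label* $\mathbf c=(c_1,\dots,c_J)$ has center $a_{\mathbf c}=\sum_jt_{j-1}c_j$. An index $\omega$ consists of a label, sign vectors $\sigma^j\in\{\pm1\}^{2m_j}$, a coordinate $i\le m$ and a sign $\pm$. Define

$$\alpha_\omega(p)=2\pm(a-a_{\mathbf c})_i+\sum_{j=1}^J\Big(R_j-\langle\sigma^j\odot\chi^j_{c_j},\,b^j\rangle\Big),\qquad\Delta(p)=\min_\omega\alpha_\omega(p),$$

where $\odot$ is the coordinatewise product. Each $\alpha_\omega$ is affine and 1-Lipschitz.

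*Working region.* Let $W$ be the compact set of points for which some label $\mathbf c$ and some $\lambda\in[0,1]^J$ satisfy

$$\|a-a_{\mathbf c}\|_\infty\le1,\qquad|b^j|\le\lambda_j(R_j/m_j)\,\chi^j_{c_j}\ \text{ coordinatewise, for all }j.$$

Every such point satisfies

$$\Delta(p)\ge1+\tfrac12\sum_j(1-\lambda_j)R_j.\tag{B.7}$$

To see this, consider a constraint with label $\mathbf c'$. Its part outside the sum is at least $1-\sum_{j:c_j'\ne c_j}2t_j$. By (B.6), its $j$th summand is at least $(1-\lambda_j)R_j$ if $c_j'=c_j$. Otherwise that summand is at least $2t_j+(1-\lambda_j)(R_j-2t_j)$. Since $R_j\ge4t_j$, adding these bounds gives (B.7).

**Lemma B.3 (Curvature Propagates Inward).** *Let $\Psi$ be convex and $C^2$ on an open convex set containing $W$. Suppose that at every $p\in W$:*

*(a) $\partial^2_{a_i}\Psi(p)\ge\gamma'$ whenever some constraint with coordinate $i$ has $\alpha_\omega(p)\le3$;*

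*(b) $\nabla^2\Psi(p)[v,v]\le\beta'\|v\|^2/\Delta(p)$ for all $v$.*

*Then $\beta'\ge c\,\gamma'M^2/\log\log M$ for an absolute constant $c>0$.*

*Proof.* We may assume $\gamma'>0$. A *node of level $j$* is a partial label $(c_{j+1},\dots,c_J)$. Its center is $\sum_{l>j}t_{l-1}c_l$, and its cube is the $\ell_\infty$ ball of radius $t_j$ about that center. Its children are obtained by choosing $c_j$. By successive rounding, every point of its cube is within distance 1 of the center of some completion of the label.

The node's *function* is $\psi(a)=\mathbb E\,\Psi(a,b)$, where

$$b^l=0\quad(l\le j),\qquad b^l=(R_l/m_l)\,\sigma^l\odot\chi^l_{c_l}\quad(l>j),$$

and all signs are independent and uniform. For $a$ in the node's cube these points lie in $W$, and $\psi$ is convex there.

*Step 1: A child's function is close to its parent's.* Let $\psi$ belong to a node of level $j\ge1$, and $\psi_c$ to its child with $c_j=c$. We claim that on the child's cube,

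$$0\le\psi_c-\psi\le\varepsilon_j:=2\beta'R_j\log(1+R_j)/m_j.\tag{B.8}$$

Fix $a$ in that cube and put $\eta=(R_j/m_j)\chi^j_c$. Let $\phi(\lambda)$ be the expectation defining $\psi(a)$, with $b^j$ replaced by $\lambda\,\sigma^j\odot\eta$. Then $\phi(0)=\psi(a)$ and $\phi(1)=\psi_c(a)$. Averaging over one sign at a time gives

$$\phi'(\lambda)=\sum_r\frac{\eta_r}2\,\mathbb E\int_{-\lambda\eta_r}^{\lambda\eta_r}\partial^2_{b^j_r}\Psi\;db^j_r.$$

All points in these integrals lie in $W$ with $\lambda_j=\lambda$. By convexity, (b), (B.7) and $\|\eta\|_2^2=R_j^2/m_j$,

$$0\le\phi'(\lambda)\le\frac{\beta'R_j^2/m_j}{1+(1-\lambda)R_j/2}.$$

Integration over $\lambda\in[0,1]$ proves (B.8).

*Step 2: These errors are small at every level.* Put $g_0=\gamma'm/4$ and $g_j=g_0A_jt_j$, so that $g_j=2^{-j-4}K_j^2g_{j-1}$. Since $m_j\ge2^{-j}M$ and $R_j=1152K_j^3t_{j-1}$,

$$\frac{\varepsilon_j}{g_{j-1}}\le\frac{\beta'}{Mg_0}\cdot\frac{2304\cdot2^jK_j^3\log(1+R_j)}{A_{j-1}}.$$

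We have $\log R_j=O((5/4)^j)$. The base-two logarithm of the last fraction is therefore at most $3(5/4)^j-4(5/4)^j+O(j)$. So this fraction is bounded by an absolute constant $C_0\ge1$. Suppose, for a contradiction, that

$$\beta'\le Mg_0/(2C_0).\tag{B.9}$$

Then $\varepsilon_j\le g_{j-1}/2$ for every $j$.

*Step 3: Jensen gaps grow from one level to the next.* For $I\subseteq[m]$, let $\sigma_I$ have independent uniform signs on $I$ and zeros elsewhere. We prove by induction that every node of level $j$, with center $a_0$ and function $\psi$, satisfies

$$\mathbb E\,\psi(a_0+t_j\sigma_I)-\psi(a_0)\ge g_j\qquad\text{whenever }|I|\ge(1-2^{-j-1})m.\tag{B.10}$$

At level 0, consider the constraints whose label and signs match $b$. All their summands vanish, so they are at most 3 on the node's cube. By (a), $\partial^2_{a_i}\psi\ge\gamma'$ there for every $i$. Randomizing the coordinates of $I$ one at a time gains at least $\gamma'|I|/2\ge g_0$.

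At level $j\ge1$, start a walk $X_s\in\mathbb Z^m$ at zero. The coordinates in $I$ perform independent simple random walks, each stopped on reaching $\pm K_j$. The other coordinates stay at zero. The process $\psi(a_0+t_{j-1}X_s)$ is a bounded submartingale, and $X_s$ converges to a vector distributed as $K_j\sigma_I$.

Let $S=2^{-j-2}K_j^2$, which is an integer. A given coordinate has stopped by time $S$ with probability at most $\mathbb EX_{S,i}^2/K_j^2\le2^{-j-2}$. By Markov's inequality, with probability at least $1/2$ no more than $2^{-j-1}m$ coordinates have stopped by then. On this event at least $(1-2^{-j})m$ coordinates move in each of the first $S$ steps.

Whenever that many coordinates are moving, apply the induction hypothesis to the child $c_j=X_s$, and then apply (B.8). The conditional expected increment of the submartingale is at least $g_{j-1}-\varepsilon_j\ge g_{j-1}/2$. All other conditional expected increments are nonnegative. The total expected increase is thus at least $Sg_{j-1}/4=g_j$, which proves (B.10).

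*Step 4: The gap at the root is too large.* At level $J$ we have $\psi(a)=\Psi(a,0)$. On the root's cube, (B.7) gives $\Delta\ge R_J/2\ge t_J$. By (b), the left side of (B.10) is at most $\beta't_J/2$. Hence $\beta'\ge2A_Jg_0\ge2Mg_0$, contradicting (B.9).

We conclude that $\beta'>\gamma'Mm/(8C_0)$. Since $m=\Omega(M/\log\log M)$, the lemma follows. ∎

**Proof of Theorem 4.3.** Take $M=\lfloor(d-3)/9\rfloor$. Choose $T\ge1$ that bounds $\|p\|$ on $W$ and bounds every $\alpha_\omega(0)$. Consider the polytope

$$\Pi=\{(p,h):\|p\|\le3T,\ \ h\le3T,\ \ h+\Delta(p)\ge0\}.$$

The outcomes are its vertices. For each $\omega$ there is a decision with cost $(h+\alpha_\omega(p))/(7T)\in[0,1]$. Two further decisions have the constant costs $1/(7T)$ and $1$.

The profile is an affine function $u_{p,h}$ of $(p,h)$, so the rank is at most $9M+3\le d$. Interior points of $\Pi$ are exactly the means of full-support distributions, and their profiles are positive.

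Let $\ell$ be smooth and proper, with $\Phi,\beta,\gamma$ as above. For $p\in W$, the point $(p,0)$ is interior to $\Pi$ and $1\le\Delta(p)\le2T$. We apply Lemma B.3 to $\Psi(p)=7T\,\Phi(u_{p,0})$.

*Condition (a).* Suppose $\alpha_\omega(p)\le3$, where $\omega$ has coordinate $i$. Some mixture of the two constant decisions ties with $\omega$ at cost $\alpha_\omega(p)/(7T)$. Moving $a_i$ changes their cost difference at rate $\pm1/(7T)$. Hence $\gamma<\infty$, and the definition of $\gamma$ gives

$$\partial^2_{a_i}\Psi(p)\ge\gamma/\alpha_\omega(p)\ge\gamma/3.$$

*Condition (b).* Let $\|v\|=1$, and put $\theta=\Delta(p)/(4T+\Delta(p))\ge\Delta(p)/(6T)$. The point $(p,0)$ is the mixture of the three interior points

$$(p+Tv,\,2T),\qquad(p-Tv,\,2T),\qquad(p,\,-\Delta(p)/2),$$

with weights $\theta/2$, $\theta/2$ and $1-\theta$. Represent each point by a full-support distribution, and let $Q$ be the resulting mixture.

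Give the three components the scores $\theta^{-1/2}$, $-\theta^{-1/2}$ and $0$. Let $\xi(y)$ be the conditional mean of the score given $y$. Then $\mathbb E_Q\xi=0$ and $\mathbb E_Q\xi^2\le1$. Moreover, $\mathbb E_Q[\xi f_y]$ is the change of profile along $(\sqrt\theta\,Tv,0)$. Therefore

$$\nabla^2\Psi(p)[v,v]\le\frac{7T\beta}{\theta T^2}\le\frac{42\beta}{\Delta(p)}.$$

Lemma B.3 now gives $\beta\ge2\kappa\gamma$ with $\kappa=\Omega(d^2/\log\log d)$. This inequality is trivial if $\beta=\infty$. Lemma B.2 completes the proof. ∎

**Proof of Corollary 4.4.** Take the polyhedron $\{\Delta\ge0\}$. Averaging the constraints over the sign $\pm$ bounds $b$, because the codewords have positive entries. The constraints then bound $a$. The polyhedron is therefore a polytope, and by (B.7) it contains $W$ in its interior.

Write $\dot\alpha_\omega$ for the linear part of $\alpha_\omega$. Symmetry places the Hessian between $\max_\omega(\dot\alpha_\omega(v)/\alpha_\omega(p))^2$ and $\bar\nu$ times this quantity. The lower estimate gives (a) with $\gamma'=1/9$. Since $\Delta\ge1$ on $W$, the upper estimate gives (b) with $\beta'=\bar\nu$. Apply Lemma B.3. ∎

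## C PROOF RELATED TO SECTION 5

**Proof of Proposition 5.1.** For CWCE, the Hessian in Lemma B.1 is

$$H(u)[v,v]=\sum_z\frac{v(z)^2}{u(z)}-\frac{\big(\sum_zv(z)\big)^2}{\sum_zu(z)}.$$

To bound $\beta$, fix $y$ with $m/2$ ones. Put equal mass on $y$ and its complement, with $\xi=\pm1$. This distribution is a limit of full-support distributions with the same profile $u=\frac12\mathbf 1$, and it gives $v=f_y-\frac12\mathbf 1$. The hypergeometric variance formula yields

$$\beta\ge2|\mathcal Z|\cdot\frac{m-k}{4k(m-1)}\ge\frac{|\mathcal Z|}{4k}.$$

To bound $\gamma$, fix a set $I$ of $k+1$ items. Give its items mean $s$ and all other items mean $1/2$. Choose $k$-subsets $z,z'\subset I$ and an item $i\in z\setminus z'$. Both decisions cost $s$, and the direction $v(z'')=\sqrt s\,\mathbf 1\{i\in z''\}$ is admissible.

Exactly $k$ decisions inside $I$ contain $i$, and every decision not contained in $I$ costs at least $1/(2k)$. Hence $H(u)[v,v]\le k+2ks|\mathcal Z|$. Letting $s\to0$ gives $\gamma\le k$.

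Lemma B.2 with $\kappa=|\mathcal Z|/(8k^2)$ gives the result, since $6\sqrt8<17$. ∎
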